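# THE IMPACT OF ITEM EXPOSURE AND LABEL FREQUENCY ON TRANSITIVE EQUIVALENCE IN RICH NETWORKS

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks that learn their representations can infer $A=C$ from $A=B$ and $B=C$, whereas compositionally structured kernel models cannot. We ask how many more examples such a network needs than a reasoner that is given the rules of equivalence. For max-margin ReLU networks, any fixed number $K\ge3$ of large equal classes, and uniformly sampled pairs, we prove that it needs none. With high probability, the network becomes exact on every pair at the very example that makes the relation deducible. To explain this, we solve for the network and find that it detects inequivalence by ranking the classes in arbitrary orders. As a consequence, each item must be paired with a majority of the classes. This requirement produces a sharp transition: the network keeps pace with deduction when equivalent pairs are oversampled by a factor below $\lceil K/2\rceil$, and falls behind by an explicit factor above it. For two classes, we also characterize all training sets on which generalization is exact.

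## 1 Introduction

A learner who is told that some pairs of objects are of the same kind, and that others are not, can work out the status of many further pairs. Lippl & Stachenfeld (2024) use this task, *transitive equivalence*, to separate two learning mechanisms. They prove that compositionally structured kernel models are additive on unseen pairs and therefore fail. They also observe that ReLU networks in the rich regime succeed on a two-class example, and argue informally that norm minimization makes equivalent items share hidden units.

This task comes with an exact benchmark. As labeled pairs arrive, there is a first moment at which all remaining labels follow by deduction. The network has not been told that the relation is an equivalence, and at that moment some item has appeared in only one equivalent pair. One would expect the network to lag. We determine whether it does, and by how much.

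Our contributions are the following:

- We solve the max-margin problem on the complete task for every number of classes and identify its two types of hidden unit (Section 4).
- We derive a necessary condition on the training set, the "majority rule" (Section 5.1).
- We prove that the network and deduction succeed at the same example, and find the label frequency at which they separate (Section 5.2).
- For two classes, we give a necessary and sufficient condition on arbitrary training sets (Section 6).

## 2 Related work

**Relational generalization.** Kernel models have been solved on transitive orderings (Lippl et al., 2024), including orderings with exceptions (Cheng & Lippl, 2026). For same–different judgments on new symbols, Tong & Pehlevan (2025) find that units with positive readouts weight the two inputs in parallel, and units with negative readouts in antiparallel. They derive this for an average-margin objective with quadratic activations and treat ReLU networks heuristically. Our units have the same sign pattern.

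**Norm minimization.** Weakly regularized networks approach maximal margin (Wei et al., 2019), as does gradient flow on wide networks under convergence assumptions (Chizat & Bach, 2020). Dual certificates have been used to identify max-margin features on complete algebraic datasets (Morwani et al., 2024) and to recover planted neurons (Wang et al., 2022). We use that method together with the level-set formula for cut functions (Lovász, 1983). The four-unit solution of XOR is well known (Brutzkus & Globerson, 2019).

**Comparison with prior theoretical work.** Our task is also a matrix completion problem. Guarantees for nuclear norm minimization give the required number of entries up to logarithmic or constant factors (Candès & Recht, 2009; Yan et al., 2026). Numerically, that method needs more entries than identifiability does (Király et al., 2015). We study the norm induced by a ReLU network and prove an equality of hitting times, in the sense of Bollobás & Thomason (1985). We know of no earlier result of this kind for max-margin networks.

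## 3 Methods

### 3.1 Task

An input is a pair $(i,j)\in V_1\times V_2$, encoded as two concatenated one-hot vectors. We call the elements of the disjoint union $V=V_1\cup V_2$ *items*. An object that can occur in both positions thus counts as two items, since the encoding does not link them.

Each item has a class $c(v)\in\{1,\dots,K\}$, where $K\ge2$. Each class has $q$ items in each position, so $N:=|V|=2Kq$. A pair is *positive* ($y_{ij}=1$) if $c(i)=c(j)$ and *negative* ($y_{ij}=-1$) otherwise. We view a training set $\mathcal D$ as a bipartite graph on $V$.

### 3.2 Model

We consider bias-free networks of arbitrary finite width,
$$f(i,j)=\sum_h a_h\,\big(x_h(i)+x_h(j)\big)_+,\qquad x_h\in\mathbb R^V .$$
A *max-margin network* globally minimizes the cost $\frac12\sum_h(a_h^2+\|x_h\|^2)$ subject to $y_{ij}f(i,j)\ge1$ on $\mathcal D$. After optimal rescaling of each unit, the cost is $\sum_h|a_h|\|x_h\|$. The minimum is attained by Carathéodory's theorem. We disregard units whose weights are all zero.

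**Definition 3.1.** Generalization from $\mathcal D$ is *exact* if every max-margin network satisfies $y_{ij}f(i,j)\ge1$ on all pairs.

Thus test pairs must attain the training margin. Adding training pairs preserves this property.

### 3.3 Sampling

Pairs are drawn without replacement, with weight $\omega>0$ for positive pairs and weight $1$ for negative pairs. We compare three sample sizes:

- $\tau_{\rm logic}$ is the first at which only one equivalence relation on $V$ fits the labels. Like the network, this benchmark is not told the number or sizes of the classes.
- $\tau_{\rm net}$ is the first at which generalization is exact.
- $\tau_{\rm acc}$ is the first at which every max-margin network has $y_{ij}f(i,j)>0$ on all pairs.

"With high probability" (whp) refers to $q\to\infty$ with $K$ and $\omega$ fixed.

## 4 Rich Networks Represent Equivalence Through Orderings

Define
$$\sigma=\sqrt{\frac{K^2-1}{12}},\qquad T=\min_{r\in\{1,2,\dots\}}\Big(r+\frac{\sigma K}{r}\Big),$$
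and let $\mathcal R$ be the set of minimizers. For large $K$, these are close to $12^{-1/4}K\approx0.537K$. We need two types of unit.

- A *rank unit* is given by a permutation $\pi$ of the classes. Its weights are $\pi(c(v))-\frac{K+1}2$ on $V_1$ and the negative of this on $V_2$. It outputs $(\pi(c(i))-\pi(c(j)))_+$.
- A *group unit* is given by a set $R$ of classes with $|R|\in\mathcal R$. Its weights are $\mathbf 1[c(v)\in R]-\frac12$. It outputs $\mathbf 1[c(i),c(j)\in R]$.

**Proposition 4.1.** *If all pairs are observed, the minimal cost is $C^*=\sqrt N\,(T+K-2)/(2\sigma)$ and every max-margin network computes $f=y$. Up to positive scaling, its units with positive readout are group units and those with negative readout are rank units. For $r\in\mathcal R$, one such network is*
$$f^*(i,j)=\frac Kr\,\mathbb E_{|R|=r}\,\mathbf 1[c(i),c(j)\in R]-\frac{K+r-2}{2\sigma^2}\,\mathbb E_\pi\big(\pi(c(i))-\pi(c(j))\big)_+ ,$$
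*where both averages are uniform.*

*Proof.* See Appendices A and B. □

A rank unit is silent on equivalent items and responds to the gap between inequivalent ones. For a given norm, equal spacing maximizes the average gap, a classical fact about mean differences (cf. Plackett, 1947). The network therefore orders the classes although the task contains no order. For $K=2$, the solution reduces to the four XOR units, so this structure is invisible in two-class experiments.

## 5 The Impact of Item Exposure and Label Frequency

### 5.1 The Majority Rule

**Proposition 5.1.**

*(a) If generalization from $\mathcal D$ is exact, every item is paired in $\mathcal D$ with its own class and with at least $\lfloor K/2\rfloor$ other classes.*

*(b) If neither $i$ nor $j$ occurs in a negative training pair, every max-margin network has $f(i,j)\ge0$. If neither occurs in a positive training pair, it has $f(i,j)\le0$.*

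*Proof.* See Appendix C. □

If an item has met too few classes, some ordering places it in the upper half and yet below every other class it has met. Nothing in the training set then supports its weight in that rank unit.

### 5.2 Networks Keep Pace with Deduction up to a Critical Label Frequency

**Theorem 5.2.** *With high probability, $\tau_{\rm logic}=(1+o(1))\,\frac{K(\omega+K-1)}{\omega}\,q\log q$, and the following hold.*

*(a) If $\omega<\lceil K/2\rceil$, then $\tau_{\rm net}=\tau_{\rm logic}$.*

*(b) If $\omega\ge\lceil K/2\rceil$, then $\tau_{\rm net}=\big(\frac{\omega}{\lceil K/2\rceil}+o(1)\big)\tau_{\rm logic}$.*

*(c) For every $\omega$, $\big(\max\{1,\frac{\omega}{K-1}\}-o(1)\big)\tau_{\rm logic}\le\tau_{\rm acc}\le\tau_{\rm net}$.*

*Proof.* See Appendix D. □

Deduction waits for the last item to occur in a positive pair. The network also waits for the last item to meet a majority of the classes. The theorem shows that, to first order, nothing else delays it. In particular, under uniform sampling with $K\ge3$, a single positive example gives the last item exactly the weights of its class.

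The critical fraction of positive labels tends to $1/3$ as $K$ grows. Balancing the labels corresponds to $\omega=K-1$, which lies past the transition for every $K\ge4$. Exact generalization then takes $(K-1)/\lceil K/2\rceil$ times as many examples as deduction, a factor that tends to two. When positive labels are in the majority, part (c) shows that the network still fails to classify some pairs after their labels have become deducible.

Part (c) determines $\tau_{\rm acc}$ to first order if $K\le3$ or $\omega\le\lceil K/2\rceil$. In the remaining cases, we only have the two bounds.

## 6 Two Classes Admit an Exact Criterion

Uniform sampling with two classes lies exactly at the transition. Here we can treat every training set.

**Proposition 6.1.** *Let $K=2$. Generalization from $\mathcal D$ is exact if and only if $\mathcal D$ is connected and there are numbers $0\le\mu_{u\to v},\mu_{v\to u}\le\lambda_{uv}$ on its edges such that, for every item $v$ and label $t=\pm1$,*
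$$\sum_{u:\,y_{uv}=t}\mu_{v\to u}=1,\qquad \sum_{u:\,y_{uv}=t}\lambda_{uv}=1+\sum_{u:\,y_{uv}=-t}\mu_{u\to v}.\tag{1}$$

**Corollary 6.2.** *Let $K=2$. Whp, $\tau_{\rm net}$ is the first sample size at which every item has occurred with both labels. For $\omega=1$, $\Pr(\tau_{\rm net}=\tau_{\rm logic})\to\frac12$.*

*Proof.* See Appendix E. □

Exact generalization for two classes can therefore be decided by a linear program.

## 7 Conclusion

Norm minimization in a ReLU network can use examples of an equivalence relation as efficiently as deduction. Whether it does depends on label frequency, through the orderings that the network constructs. Our results concern global minimizers without biases and a fixed number of equal classes. We do not prove that gradient descent reaches these minimizers. Unequal classes and growing $K$ remain open.

## A Certificates for exact generalization

### A.1 Constants

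We have $K/4\le\sigma<K-1$. Comparing $r\in\mathcal R$ with its neighbors gives $r(r-1)\le\sigma K\le r(r+1)$. Hence
$$K/2\le r\le K-1,\qquad 2r-1\le T\le 2r+1,\qquad K\le T<K+\sigma .\tag{2}$$
The last two bounds use $T\ge2\sqrt{\sigma K}$ and $K\notin\mathcal R$. For integers $a\ge0$, we also have $a(T-a)\le\sigma K$, with equality exactly when $a\in\mathcal R$.

On a positive pair, the two averages in $f^*$ are $r/K$ and $0$. On a negative pair, they are $\frac{r(r-1)}{K(K-1)}$ and $\frac{K+1}6$. Thus $f^*=y$. Group units have norm $\sqrt N/2$ and rank units have norm $\sigma\sqrt N$, so $f^*$ has cost $C^*$.

### A.2 From units to cuts

For weights $w$ on $V_1\times V_2$ and $S\subseteq V$, put
$$g(S)=\sum_{i\in V_1\cap S}\ \sum_{j\in V_2\setminus S}w_{ij}.$$
We compare $g$ with two concave, piecewise linear functions on $[0,N]$:

- $\psi_+(n)=\sigma\min(n,N-n)$ has breakpoints $0,N/2,N$.
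- $\psi_-$ has breakpoints $2qm$ for $m=0,\dots,K$, with $\psi_-(2qm)=qm(K-m)$. Its slope on $[2qm,2q(m+1)]$ is $\frac{K-1}2-m$.

Define the *slacks* $\Delta_\pm(S)=\psi_\pm(|S|)\mp g(S)$. Let $\mathcal F_-$ consist of all unions of classes, each class taken in both positions. Let $\mathcal F_+$ consist of $\emptyset$, $V$, and the *group sets*
$$S_R=\{i\in V_1:c(i)\in R\}\cup\{j\in V_2:c(j)\notin R\},\qquad |R|\in\mathcal R .$$

A *block* is the set of pairs with given $(c(i),c(j))$. We call $w$ a *certificate* for $\mathcal D$ if it is supported on $\mathcal D$, has $y_{ij}w_{ij}\ge0$, and satisfies:

- **(C1)** It sums to $q(T-1)$ on each positive block and to $-q$ on each negative block.
- **(C2)** $\Delta_\pm(S)\ge0$ for all $S$. If $|S|$ is a breakpoint of $\psi_\pm$, equality holds only for $S\in\mathcal F_\pm$.

Note that (C1) alone gives $\Delta_\pm=0$ on $\mathcal F_\pm$.

**Lemma A.1.** *If $\mathcal D$ has a certificate, all conclusions of Proposition 4.1 hold for $\mathcal D$.*

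*Proof.* Write a unit's weights as $z=x$ on $V_1$ and $z=-x$ on $V_2$. Then
$$G(z):=\sum_{i,j}w_{ij}(z_i-z_j)_+=\int_{\mathbb R} g(\{z>\theta\})\,d\theta .$$
Sort the coordinates as $z_{(1)}\ge\dots\ge z_{(N)}$. By (C2), summation by parts, and Cauchy–Schwarz,
$$\pm G(z)\le\sum_{n=1}^N\big(\psi_\pm(n)-\psi_\pm(n-1)\big)z_{(n)}\le\sigma\sqrt N\,\|z\|,\tag{3}$$
since both vectors of increments have norm $\sigma\sqrt N$. If equality holds and $z\neq0$, the sorted $z$ is a positive multiple of the increment vector, and its level sets lie in $\mathcal F_\pm$. So $z$ is a multiple of a group unit for the sign $+$, and of a rank unit for the sign $-$.

Every network meeting the training constraints satisfies
$$\tfrac N2(T+K-2)=\sum|w_{ij}|\le\sum w_{ij}f(i,j)=\sum_ha_hG(z_h)\le\sigma\sqrt N\sum_h|a_h|\|z_h\| .\tag{4}$$
Its cost is therefore at least $C^*$, which $f^*$ attains. For a minimizer, (4) is an equality. Its units then have the stated form, so $f$ is constant on blocks. Also $f=y$ on the support of $w$, which meets every block. □

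## B Proof of Proposition 4.1

Let $\bar w_{ij}=(T\,\mathbf 1[c(i)=c(j)]-1)/q$, with cut function $\bar g$ and slacks $\bar\Delta_\pm$. It satisfies (C1). Part (i) below gives (C2), and hence the proposition. We write $\oplus$ for symmetric difference.

**Lemma B.1.** *The following hold with constants independent of $q$.*

*(i) $\bar\Delta_\pm\ge0$, with equality exactly on $\mathcal F_\pm$.*

*(ii) There is $\kappa\in(0,1]$ with $\bar\Delta_\pm(S_0\oplus\{v\})\ge\kappa$ for all $S_0\in\mathcal F_\pm$ and $v\in V$.*

*(iii) For each $\zeta>0$ there is $\kappa_\zeta>0$ such that $\bar\Delta_\pm(S)\ge\kappa_\zeta q$ whenever $|S\oplus S_0|\ge\zeta q$ for all $S_0\in\mathcal F_\pm$.*

*Proof.* Let $\alpha_k$ be the fraction of class $k$ in $V_1$ that lies in $S$, and $\beta_k$ the fraction of class $k$ in $V_2$ that lies outside $S$. Put $a=\sum\alpha_k$ and $b=\sum\beta_k$. Then
$$\bar g(S)=q\,(T\langle\alpha,\beta\rangle-ab),\qquad |S|=q(a+K-b).$$
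So $\bar\Delta_\pm=q\,\Phi_\pm(\alpha,\beta)$, where $\Phi_\pm$ is continuous on $[0,1]^{2K}$, independent of $q$, and concave in each coordinate. We first examine the corners, where $\alpha,\beta$ are indicators of sets $A,B$.

For $\Phi_+$, assume $a\le b$ by symmetry. Then $\Phi_+\ge\sigma(K-b+a)-a(T-b)$, with equality only if $A\subseteq B$. This lower bound equals both
$$(\sigma-a)(K-b)+a(K+\sigma-T)\quad\text{and}\quad[\sigma K-a(T-a)]+(a-\sigma)(b-a).$$
If $a\le\sigma$, the first expression is nonnegative by (2) and vanishes only at $(a,b)=(0,K)$. If $a>\sigma$, the second is nonnegative and vanishes only when $a=b\in\mathcal R$. Thus the corner zeros correspond to $\mathcal F_+$.

For $\Phi_-$, put $e=|A\cap B|$, $e'=K-|A\cup B|$, and $\delta=e-e'=a+b-K$. At $m=(a+K-b)/2$, we have $\psi_-(2qm)/q=m(K-m)-\frac14\mathbf 1[\delta\text{ odd}]$ and $ab=m(K-m)+K\delta/2+\delta^2/4$. Using $T\ge K$ and $|\delta|\le\min(K,e+e')$,
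$$\Phi_-=Te-\frac{K\delta}2-\frac{\delta^2+\mathbf 1[\delta\text{ odd}]}4\ge\frac{K-1}4(e+e').$$
The corner zeros have $B=A^c$ and correspond to $\mathcal F_-$.

In both cases, no two corner zeros are adjacent. By coordinatewise concavity, $\Phi_\pm$ is at least its expectation under independent random rounding of the coordinates. A point that is not a corner rounds with positive probability to each of two adjacent corners, so $\Phi_\pm$ is positive there. This proves (i), and compactness gives (iii). Concavity along an edge shows that $\bar\Delta_\pm(S_0\oplus\{v\})$ is at least the value of $\Phi_\pm$ at an adjacent corner. This proves (ii). □

## C Proof of Proposition 5.1

**(b)** Suppose $v$ occurs in no negative pair and $a_hx_h(v)<0$. Setting $x_h(v)=0$ lowers the cost and cannot lower any training margin. Hence a minimizer has $a_hx_h(v)\ge0$ for all $h$. If this holds for both $i$ and $j$, all units with negative readout are silent on $(i,j)$, so $f(i,j)\ge0$. The other statement follows by reversing signs.

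**(a)** If generalization is exact, the minimal cost on $\mathcal D$ is $C^*$, so $f^*$ is a minimizer. Every item has positive weight in some group unit of $f^*$. By the argument for (b), it must occur in a positive pair.

Now suppose $i\in V_1$ has met a set $Q$ of other classes with $|Q|<\lfloor K/2\rfloor$. Choose $\pi$ to rank $Q$ highest and $c(i)$ next. Then $\pi(c(i))=K-|Q|>\frac{K+1}2$, so $i$ has positive weight in this unit of $f^*$. The unit is silent on all training pairs containing $i$, and stays silent if that weight is set to zero. This lowers the cost, a contradiction. For items in $V_2$, reverse the order. □

## D Proof of Theorem 5.2

We realize the sampling by independent exponential arrival times, of rate $\omega$ for positive pairs and $1$ for negative pairs. Put $\ell=\log q$.

**Lemma D.1.** *Let $H$ consist of the pairs that arrive by time $s=(\gamma+o(1))\ell/q$, where $\omega\gamma\ge1$ and $\lceil K/2\rceil\gamma>1$. Let $H^+$ be $H$ together with each item's earliest positive pair. Whp, $H^+$ has a certificate and its positive pairs connect each class.*

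We prove this in Sections D.1–D.4. The certificate imitates $\bar w$ on typical items and uses separate weights for items with unusual exposure.

### D.1 The training graph

Fix $\varepsilon=\kappa/(4(T+K))$. Call an item

- *weak for class $l$* if it has fewer than $\sqrt\ell$ neighbors of class $l$ in $H$;
- *frail* if it is weak for its own class;
- *irregular* if its degree into some class is not within a factor $1\pm\varepsilon$ of the mean.

By binomial tail bounds, an item is frail with probability at most $q^{-1+o(1)}$. It is weak for a given other class with probability at most $q^{-\gamma+o(1)}$, and irregular with probability at most $q^{-\nu}$ for some $\nu>0$. These bounds persist if we condition on the arrival times of boundedly many pairs.

Let $H'$ consist of the pairs that arrive by time $2s$, and fix an integer $M>1/\nu$. The following hold whp.

1. There are $o(q)$ irregular items, and every item has a positive pair in $H'$. Both follow from Markov's inequality.
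2. No item is weak for $\lceil K/2\rceil$ other classes, and no frail item is weak for another class. The expected numbers of violations are at most $q^{1-\lceil K/2\rceil\gamma+o(1)}$ and $q^{-\gamma+o(1)}$.
3. No frail item is within distance four of another irregular item in $H'$. The expected number of such paths is at most $q\cdot O(\ell^4)\cdot q^{-1+o(1)}q^{-\nu}$.
4. Every item has fewer than $M$ irregular neighbors in $H$. The expected number of violations is at most $q\cdot O(\ell^M)\,q^{-\nu M}$.
5. For $A\subseteq V_1$ and $B\subseteq V_2$ spanning part of one block with edge probability $p$, the number of $H$-edges between them is $p|A||B|+O(\sqrt{\ell|A||B|})$.

In 3 and 4, we condition on the pairs within the chosen path or star. The remaining degrees of its items are then independent. Property 5 follows from Lei & Rinaldo (2015, Theorem 5.2): if a graph on $N$ vertices has independent edges of probability at most $d/N$, with $d\ge c_0\log N$, then with probability at least $1-1/N$ its adjacency matrix is within $C(c_0)\sqrt d$ of its mean in operator norm.

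The earliest positive pair of a frail item is its *bond*, and the other item in that pair is its *partner*. By 1 and 3, bonds are disjoint, partners are not irregular, and no item neighbors two partners. Call irregular items and partners *special*, and all others *ordinary*. There are $o(q)$ special items, and every item has at most $M$ special neighbors in $H$.

Consider a component $A\cup B$ of the graph that $H$ induces on the ordinary items of one class. It has at least $(1-2\varepsilon)pq\max(|A|,|B|)$ edges. By 5, $\min(|A|,|B|)>q/2$, so there is only one component. Every special item of that class joins it directly or through its partner. This proves the connectivity claim.

### D.2 The weights

The *profile* of an item lists, for each class, the total weight on its pairs with that class. Under $\bar w$, this is $T-1$ for its own class and $-1$ for each other class. Put $\eta=\kappa/4$ and prescribe the following.

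- Each bond has weight $T-1-\eta$. Both of its items have total $-1$ toward each other class. The partner has an additional total $2\eta$ toward its own class.
- For every other special item, choose a set $Q$ of $\lfloor K/2\rfloor$ other classes for which it is not weak. This is possible by property 2. Give it total $-K$ toward each class in $Q$, total $K|Q|+\sigma$ toward its own class, and zero toward the rest.

Apart from the bonds, spread each total evenly over the item's $H$-edges to ordinary items of the relevant class. There are at least $\sqrt\ell-M$ such edges, so these weights are $O(\ell^{-1/2})$. In each block, give all $H$-edges between ordinary items the common weight that makes (C1) hold. All remaining weights are zero.

The total absolute weight at special items is $o(q)$. By property 5, the common weight is therefore $(1+o(1))\bar w_{ij}/p$. It has the right sign and size $O(1/\ell)$. Property 5 also gives
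$$\max_S|g(S)-\bar g(S)|=o(q).\tag{5}$$
It remains to prove (C2).

### D.3 Moving one item or one bond

Let $S_0\in\mathcal F_\pm$. Moving an item $v$ into or out of $S_0$ changes $g$ by plus or minus a partial sum of its profile. Below, $k=c(v)$. For $S_0\in\mathcal F_-$, let $U$ be the set of classes other than $k$ in $S_0$, and put $m=|U|$.

**Ordinary items and items in bonds.** Their profiles are within $\kappa/2$ of that of $\bar w$ in $\ell_1$-norm. By Lemma B.1(ii), $\Delta_\pm(S_0\oplus\{v\})\ge\kappa/2$.

**Other special items.** Exchanging the positions and complementing $S$ preserves the cuts, $\psi_\pm(|S|)$, and $\mathcal F_\pm$. So we may assume $v\in V_1$.

| Sign and set $S_0$ | Slack of $S_0\oplus\{v\}$ |
|---|---|
| $-$, class $k$ outside $S_0$ | $\frac{K-1}2-m+\sigma+K\lvert Q\cap U\rvert$ |
| $-$, class $k$ inside $S_0$ | $m-\frac{K-1}2+K\lvert Q\setminus U\rvert$ |
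| $+$, $S_R$ with $k\in R$ | $K\lvert Q\setminus R\rvert$ |
| $+$, $S_R$ with $k\notin R$ | $K\lvert Q\cap R\rvert-\sigma$ |
| $+$, $\emptyset$ or $V$ | $0$ or $\sigma$ |

All entries are nonnegative. In the first row, $Q\cap U=\emptyset$ forces $m\le K-1-\lfloor K/2\rfloor\le\frac{K-1}2$. In the second, $Q\subseteq U$ forces $m\ge\frac{K-1}2$. In the fourth, $Q$ and $R$ both avoid $k$ and $|Q|+|R|\ge K$ by (2), so they intersect.

**Bonds.** Let $\{i,j\}$ be a bond in class $k$, with $i\in V_1$. Let $\{\eta_i,\eta_j\}=\{0,2\eta\}$ be the additional own-class totals of its items.

| Sign and set $S_0$ | Slack of $S_0\oplus\{i,j\}$ |
|---|---|
| $-$, class $k$ outside $S_0$ | $\eta_i$ |
| $-$, class $k$ inside $S_0$ | $\eta_j$ |
| $+$, $S_R$ with $k\in R$ | $T-(2\lvert R\rvert-1)+\eta$ |
| $+$, $S_R$ with $k\notin R$ | $(2\lvert R\rvert+1)-T+\eta$ |
| $+$, $\emptyset$ or $V$ | at least $2\sigma+K-1-2\eta$ |

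These are nonnegative. By (2), they are at least $\eta$ at group sets.

### D.4 Arbitrary sets

Fix a sign and omit it from the notation. Let $\zeta\in(0,1)$ be a small constant, chosen below. If $S$ differs from every set in $\mathcal F$ in at least $\zeta q$ items, then $\Delta(S)>0$ by (5) and Lemma B.1(iii).

Otherwise $S=S_0\oplus X$ with $S_0\in\mathcal F$ and $|X|<\zeta q$. Let $n_X$ count the ordinary items in $X$, and let $W$ be the total absolute weight on pairs within $X$ other than bonds. By property 5, pairs of ordinary items contribute $O(\zeta+\ell^{-1/2})n_X$ to $W$. Pairs of an ordinary and a special item contribute $O(M\ell^{-1/2})n_X$. We can therefore fix $\zeta$ so that $W\le\kappa n_X/2$ for large $q$.

For $Y\subseteq X$, put $\rho(Y)=\min(|Y\setminus S_0|,|Y\cap S_0|)$. Breakpoints are at least $2q$ apart, so
$$\psi(|S_0\oplus Y|)-\psi(|S_0|)=\psi'_{\rm right}|Y\setminus S_0|-\psi'_{\rm left}|Y\cap S_0|+J\rho(Y).$$
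Here the slopes are taken at $|S_0|$, and $J=\psi'_{\rm left}-\psi'_{\rm right}>0$. If $S_0$ is $\emptyset$ or $V$, only one slope occurs and $\rho=0$, and we set $J=1$.

Partition $X$ into parts $Y$, namely the bonds contained in $X$ and the remaining single items. The function $g$ is quadratic in the indicator of $S$. Its change under $X$ thus differs from the sum of its changes under the parts by at most $W$. Consequently,
$$\Delta(S)\ge\sum_Y\Delta(S_0\oplus Y)+J\Big(\rho(X)-\sum_Y\rho(Y)\Big)-W .$$
A part has $\rho(Y)=1$ if it is a bond and $S_0$ is a group set, and $\rho(Y)=0$ otherwise. By Section D.3, the first sum is at least $\kappa n_X/2+\eta\sum_Y\rho(Y)$. Since $\rho(X)\ge\sum_Y\rho(Y)$,
$$\Delta(S)\ge\min(\eta,J)\,\rho(X)\ge0 .$$
If $|S|$ is a breakpoint, then $|S|=|S_0|$ and $\rho(X)=|X|/2$. In that case $\Delta(S)=0$ forces $S=S_0$. This proves (C2) and Lemma D.1. □

### D.5 Hitting times

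Let $s_0$ be the first time at which every item has a positive pair. Items in the same position have independent arrivals, so for every fixed $\delta>0$, whp
$$\frac{\ell-\log\ell}{\omega q}<s_0<\frac{(1+\delta)\ell}{\omega q}.\tag{6}$$
By a deterministic time $s=\Theta(\ell/q)$, whp $(1+o(1))K(\omega+K-1)q^2s$ pairs have arrived. This converts times into sample sizes.

The labels determine the relation exactly when the positive pairs connect each class and every two classes share a negative pair. Otherwise a class could be split, or two classes merged. The first condition fails before $s_0$, and the second holds by $s_0$ whp.

**(a)** Apply Lemma D.1 at $s=(\ell-\log\ell)/(\omega q)$, so that $\gamma=1/\omega$. By (6), all of $H^+$ has arrived by $s_0$. At that time the relation is determined, and generalization is exact by Lemma A.1. By Proposition 5.1(a), it is not exact earlier.

The law of the order in which positive pairs arrive does not depend on $\omega$. They therefore connect each class at $s_0$ whp for every $\omega$. This gives the formula for $\tau_{\rm logic}$.

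**(b)** At $s=(1+\delta)\ell/(\lceil K/2\rceil q)$, Lemma D.1 applies, and $H^+=H$ by (6). At $s=(1-\delta)\ell/(\lceil K/2\rceil q)$, each item of $V_1$ independently misses a fixed set of $\lceil K/2\rceil$ other classes with probability $q^{-(1-\delta)}$. Whp some item does so. It has met at most $\lfloor K/2\rfloor-1$ other classes, so generalization is not exact.

**(c)** Whp, until time $(1-\delta)\ell/(\omega q)$, class 1 contains an item in each position with no positive pair. Likewise, until time $(1-\delta)\ell/((K-1)q)$, there are $i\in V_1$ of class 1 and $j\in V_2$ of class 2 with no negative pair. In both cases, Proposition 5.1(b) gives a pair with nonpositive margin. The upper bound is immediate. □

## E Proofs for two classes

Here $C^*=2\sqrt N$, and $f^*$ consists of two group units and two rank units.

### E.1 Necessity

Suppose generalization is exact, so that $f^*$ is a minimizer. If $\mathcal D$ were disconnected, exchanging the two classes on one component would give a minimizer that makes errors.

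The minimal cost of producing a given output vector on $\mathcal D$ is a norm on $\mathbb R^{\mathcal D}$. It is finite because a single unit can indicate any one pair. Convex duality gives $\lambda\ge0$ on $\mathcal D$ with $\sum\lambda_{uv}=2N$ and
$$\Big|\sum y_{uv}\lambda_{uv}(x_u+x_v)_+\Big|\le\sqrt N\,\|x\|\quad\text{for all }x .$$
As in (4), each unit of $f^*$ attains equality with the sign of its readout.

Take the group unit with $x_v=1$ on class $k$ and $x_v=-1$ elsewhere. It maximizes $\sum y_{uv}\lambda_{uv}(x_u+x_v)_+-\sqrt N\|x\|$. This function is locally concave, because only negative pairs lie at a kink. Zero is therefore a supergradient, so there are $\xi_{uv}\in[0,1]$ on the negative pairs with
$$\mathbf 1[c(v)=k]\sum_{u:\,y_{uv}=1}\lambda_{uv}-\sum_{u:\,y_{uv}=-1}\xi_{uv}\lambda_{uv}=x_v\quad\text{for all }v .$$
Set $\mu_{u\to v}=\xi_{uv}\lambda_{uv}$ for $c(u)\ne k=c(v)$. The two choices of $k$ give the first equation of (1) for $t=-1$ and the second for $t=1$. The two rank units give the remaining equations by the same argument with the labels exchanged.

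### E.2 Sufficiency

Let $w=y\lambda$. Summing (1) gives $\sum\lambda_{uv}=2N$. For $S\subseteq V$, put $A=V_1\cap S$ and $B=V_2\setminus S$. Let superscripts restrict sums to positive or negative pairs. By (1),
$$\lambda^+(A,B)\le\lambda^+(A,V_2)=|A|+\mu^-(V_2\to A)\le|A|+|V_2\setminus B|+\lambda^-(A,B).\tag{7}$$
Thus $g(S)\le|S|$. Exchanging positions or labels gives $|g(S)|\le\min(|S|,N-|S|)$.

The arguments for (3) and (4) now show that the minimal cost is $2\sqrt N$ and that every minimizer has $f=y$ wherever $\lambda>0$. They also show that each of its units outputs a multiple of the indicator of some $A\times B$, with $|S|=N/2=\pm g(S)$ according to the sign of its readout. Say that the unit *covers* $A\cup B$, and call the absolute value of the multiple its *mass*. The total masses $P^+$ and $P^-$ of positive and negative units satisfy $P^++P^-=4$. Let $P_v^\pm$ be the masses covering $v$.

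Equality in (7) and its counterparts gives two facts about a unit of sign $t$:

- It covers both items or neither item of any pair with label $t$ and $\lambda>0$.
- It covers at least one item of any pair with label $-t$ that carries positive $\mu$.

Given $v$, choose a positive neighbor $u$ and a negative neighbor $u'$ with $\mu_{v\to u},\mu_{v\to u'}>0$. The first fact gives $P_v^+=P_u^+\ge1$ and $P_v^-=P_{u'}^-\ge1$. By the second, the two margins are
$$1=P_v^+-(P_v^-+P_u^--P^-),\qquad 1=P_v^--(P_v^++P_{u'}^+-P^+).$$
Adding these gives $P_u^-+P_{u'}^+=2$, so both terms equal one. Hence $P_v^+-P_v^-=2-P^-$ for every $v$. Since $P_v^+=P_u^+$, we get $P_v^-=P_u^-=1$. Symmetrically $P_v^+=1$, and so $P^+=P^-=2$.

Now take any training pair, with label $t$. Its margin constraint forces units of sign $t$ to cover both items or neither, and units of sign $-t$ to cover exactly one. Because $\mathcal D$ is connected, every unit is a multiple of one of the four units of $f^*$. Together with $P_v^\pm=1$, this gives $f=y$. □

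### E.3 Proof of Corollary 6.2

Generalization is not exact before every item has occurred with both labels, by Proposition 5.1(a). At that time, none of the four blocks has an isolated item.

When the edges of $K_{q,q}$ arrive in uniformly random order, whp a perfect matching exists as soon as no vertex is isolated (Bollobás & Thomason, 1985). Setting $\lambda=2$ and $\mu=1$ on a perfect matching in each block solves (1). The training graph is connected by Section D.5, so generalization is exact.

For $\omega=1$, the times at which all items have a positive pair and at which all items have a negative pair are independent and have the same continuous law. Each is the later one with probability $\frac12$. □
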